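# Drift Without the Square Root: Constrained Bandits and Changes of the Optimal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial multi-armed bandits with one time-varying soft constraint, where the learner competes with the best feasible mixture of each round. The regret $\sqrt{P_TT}$, with $P_T$ the path length of this comparator, is regarded as optimal. We show that only changes of the optimal *basis* are charged at a square-root rate, while movement of the mixture within a basis is charged additively. If the basis passes through $S_T$ phases, one policy has regret $\tilde O(\sqrt{S_TT}+\min\{P_T,D_T\})$, where $D_T$ is the variation of the optimal dual price. It knows none of these quantities, and its expected cumulative violation is bounded independently of $T$. The rate is optimal up to logarithmic factors, and it extends to noisy feedback under a margin condition. With two constraints, or with noise and no margin, additive dependence on $P_T$ is impossible.

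## 1 Introduction

In a constrained multi-armed bandit (MAB) problem, the arm $a_t$ chosen in round $t$ incurs a cost $f_t(a_t)$ and a constraint value $g_t(a_t)$. The learner sees only these two numbers. It wants a small total cost while keeping $\sum_t g_t(a_t)$ small. A transmitter that chooses power levels under a fluctuating energy supply is a typical example.

Si Salem (2026) compares the learner with the best feasible distribution $x_t^\star$ of each round. That paper states regret $\tilde O(\sqrt{P_TT})$ when the path length $P_T$ of $(x_t^\star)$ is known, and $\tilde O(\sqrt{P_T}\,T^{2/3})$ when it is not. Its lower bound is inherited from unconstrained bandits, where the comparator jumps between arms.

A constraint creates a second kind of movement. The optimum usually mixes an arm that saves the resource with an arm that spends it. The proportions follow every fluctuation of the constraint, even if the two arms never change. Path length treats both kinds of movement alike. We determine what the second kind costs.

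Our contributions are the following. Here $\tilde O$ hides logarithms and polynomial factors in the number of arms and the inverse Slater margin.

- We give a policy with regret $\tilde O(\sqrt{S_TT}+C_T)$ and bounded expected violation, using no information about the drift (Theorem 3). The *coupled drift* $C_T$ is controlled by the primal path length, by the dual path length, and by a product of primal and dual $p$-variations. For a stable but unknown basis, $\tilde O(\sqrt T)$ regret persists up to $P_T=\sqrt T$, where the earlier bounds give $T^{3/4}$ and $T^{11/12}$. If the price is also stable, it persists up to $P_T=\Theta(T)$.
- We prove a matching lower bound (Theorem 1).
- We show that $\sqrt{P_TT}$ returns with two constraints, and under noise without a margin (Theorem 2). We also show that the variation of the costs alone cannot control regret. This refutes the $V_T^{1/3}T^{2/3}$ branch of Si Salem (2026, Theorem 1) as stated.

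Sections 2 and 3 cover related work and the model. Section 4 presents the policy and Section 5 analyzes it. Full proofs of the lemmas and lower bounds are in the appendix.

| Paper | Drift known in advance | Regret | Violation |
|---|---|---|---|
| Zhang (2026), no constraint | none | $\sqrt{S_TT}$ | N/A |
| Si Salem (2026) | $P_T$ | $\sqrt{P_TT}$ | $\sqrt T$ |
| Si Salem (2026) | none | $\sqrt{P_T}\,T^{2/3}$ | $\sqrt T$ |
| **This work** | none | $\sqrt{S_TT}+\min\{P_T,D_T\}$ | $1$ |

*Table 1: Guarantees against the per-round optimum, in $\tilde O$ notation.*

## 2 Related Work

**Non-Stationary MAB.** Auer et al. (2002) obtained regret $\tilde O(\sqrt{ST})$ against $S$ switches for known $S$. In stochastic bandits, Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) showed that only changes of the best arm matter, even when their number is unknown. Our theorem is a constrained counterpart of these results. Zhang (2026) removed the knowledge of $S$ against oblivious adversaries. We borrow Zhang's idea of raising the learning rate once auxiliary tests have earned enough credit to pay for it.

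**Non-Stationary MAB with Constraints.** Sublinear regret and violation are incompatible without some regularity (Mannor et al., 2009). Earlier dynamic guarantees use variation budgets (Deng et al., 2022; Liu et al., 2022), the number of distribution changes (Slivkins et al., 2024), or the path length of ideal pacing multipliers in auctions (Gaitonde et al., 2023). In each, a measure of drift multiplies a power of $T$.

Additive bounds are known for other benchmarks. Stradi et al. (2026) obtain $\tilde O(\sqrt T+C)$ against a fixed comparator when the constraints are fully observed, where $C$ is their total distance from a fixed vector. Under bandit feedback their regret is $\tilde O(\sqrt T+C\sqrt T)$. For hard budgets, Braverman et al. (2026) obtain a bound additive in the pacing error of the competing experts.

**Learning with State.** We reduce the problem to competing with controllers that have an internal state. The usual treatment is batching (Arora et al., 2012), which costs $T^{2/3}$, and this rate is unavoidable under switching costs (Dekel et al., 2014). We instead use trials that start at random and continue while they are ahead. This device is the comparison probing that Cesa-Bianchi et al. (2026) use for apple tasting with switching costs. We extend it to stateful competitors and a baseline that is itself learning.

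## 3 Problem Statement

There are $n\ge2$ arms and $T\ge3$ rounds. Let $\Delta_n$ be the probability simplex, with vertices $e_a$. We write $f_t(x)=f_t\cdot x$, $g_t(x)=g_t\cdot x$ and $y^\pm=\max\{\pm y,0\}$.

**Assumption 1.** An oblivious adversary fixes $f_t\in[0,1]^n$ and $g_t\in[-1,1]^n$ for all $t$.

**Assumption 2.** For a known $\rho\in(0,1]$, some unknown $x^\circ\in\Delta_n$ has $g_t(x^\circ)\le-\rho$ for all $t$.

**Policies.** A policy chooses $a_t$ from its past observations and private randomness. It then observes $F_t(a_t)$ and $G_t(a_t)$. The pairs $(F_t,G_t)\in[0,1]^n\times[-1,1]^n$ are independent across rounds and have means $(f_t,g_t)$.

**Optimal Comparator Sequence.** Let $x_t^\star$ be any optimal vertex of the program
$$v_t=\min\{f_t(x):x\in\Delta_n,\ g_t(x)\le0\}.$$
It has the form $x_t^\star=(1-\theta_t)e_{i_t}+\theta_te_{j_t}$. We call the ordered pair $(i_t,j_t)$ the *basis* and put $b_t=g_t(j_t)-g_t(i_t)$. There are two cases.

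- In a *pure* basis, $i_t=j_t$ and $g_t(i_t)\le0$. We set $\theta_t=\lambda_t=0$.
- In a *mixed* basis, $g_t(i_t)<0<g_t(j_t)$ and $g_t(x_t^\star)=0$. The *price* is $\lambda_t=(f_t(i_t)-f_t(j_t))/b_t$.

In the mixed case, duality gives $\lambda_t\ge0$ and $f_t(a)+\lambda_tg_t(a)\ge v_t\ge0$ for every $a$. Averaging under $x^\circ$ gives $\lambda_t\le1/\rho$.

**Assumption 3.** One of the following holds, and the policy knows which.

- **(E)** Feedback is exact: $F_t=f_t$ and $G_t=g_t$.
- **(N)** Feedback may be noisy, and $|g_t(i_t)|,|g_t(j_t)|\ge\rho$ for all $t$.

Case (E) is the model of Si Salem (2026), with no further condition.

**Performance Metrics.** The regret and the violation are
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big(f_t(a_t)-v_t\big),\qquad \mathfrak V_t=\mathbb E\sum_{s=1}^tg_s(a_s).$$

**Regularity Measures.** A *phase* is a maximal interval with a constant basis, and $S_T$ is the number of phases. Let $P_T=\sum_{t<T}\|x_{t+1}^\star-x_t^\star\|_1$. Let $D_T$ be the sum of $|\lambda_{t+1}-\lambda_t|$ over consecutive rounds in a common phase. For a phase $I$, define
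$$C(I)=\max\Big\{\sum_{l=1}^r\lambda_{t_l}(\theta_{t_l}-\theta_{t_{l-1}}):\ r\ge0,\ \min I=t_0<\dots<t_r\le\max I\Big\}.$$
The *coupled drift* is $C_T=\sum_IC(I)$. It is large only when the weight and the price both move. Finally, let $\|\theta\|_p^p=\sum_I\max\sum_l|\theta_{t_l}-\theta_{t_{l-1}}|^p$, with the same maximum, and define $\|\lambda\|_p$ likewise.

**Proposition 1.** *The coupled drift satisfies:*

- *(a) $C_T\le P_T/(2\rho)$;*
- *(b) $C_T\le D_T+S_T/\rho$;*
- *(c) $C_T\le(1+\ln T)\|\theta\|_p\|\lambda\|_q+S_T/\rho$ whenever $p,q>1$ and $1/p+1/q=1$;*
- *(d) under (N), $C_T\le\sum_{t<T}\|g_{t+1}-g_t\|_\infty/(2\rho^2)$.*

The proof is in Appendix A.

**Fundamental Limits.** Below, $c>0$ is an absolute constant. Proofs are in Appendix D.

**Theorem 1.** *Let $S\in\{1,\dots,T\}$, $P\ge2(S-1)$ and $D\ge0$. For every policy there is an instance with two arms, exact feedback, $\rho=1/4$, $S_T\le S$, $P_T\le P$ and $D_T\le D$ on which*
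$$\mathfrak R_T+\mathfrak V_T^+\ge c\big(\sqrt{ST}+\min\{P,D,T\}\big).$$

**Theorem 2.** *Let $P\in\{1,\dots,T\}$. For every policy there are instances of the following kinds, each satisfying Assumptions 1 and 2 with $\rho=1/4$.*

- *(a) There are two constraints and feedback is exact. The optimal support and the signs of all constraint values are fixed, those values have magnitude at least $1/4$, and $P_T\le P$. The regret plus the positive parts of the two violations is at least $c\sqrt{PT}$.*
- *(b) There is one constraint, and feedback is noisy without the margin in (N). Here $S_T=1$ and $P_T,D_T\le P$, yet $\mathfrak R_T+\mathfrak V_T^+\ge c\sqrt{PT}$.*
- *(c) There is one constraint, feedback is exact, and $V_T:=\sum_{t<T}\|f_{t+1}-f_t\|_\infty=0$, yet $\mathfrak R_T+\frac23\mathfrak V_T\ge T/3$.*

Part (c) contradicts the $V_T$ bounds of Si Salem (2026). The argument in that paper's Appendix D.2 freezes a comparator over a block, but the frozen point need not stay feasible. We use no result of that paper.

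## 4 BTRACK Policy

The policy never estimates $\theta_t$ or $\lambda_t$. For each ordered pair of arms, it lets the observed constraint values steer the mixture, and it learns which pair to follow.

Let $B=1$ under (E) and $B=\lceil16\ln T/(\delta\rho^2)\rceil$ under (N), where
$$\delta=2^{-15},\quad L=1+\lceil\log_2\sqrt T\rceil,\quad\gamma=\frac1{2n^2L},\quad\nu=\delta\gamma,\quad\epsilon=\frac{\delta\rho}B,$$
$$\Gamma=16+2\ln\frac5\gamma,\qquad\beta=\frac{8B\Gamma\sqrt T}\gamma+\frac{4B}\delta,\qquad R=\Big\lceil\frac{3\beta}\rho\Big\rceil.$$
The constants are not optimized.

### 4.1 Trackers

A *tracker* for the pair $(i,j)$ has a state $z\in\{0,1/B,\dots,1\}$. It proposes $j$ with probability $z$ and $i$ otherwise. If its proposal is played and $(F,G)$ is observed, define
$$o=G^+\mathbf 1\{z=0\},\qquad o'=G^-\mathbf 1\{z=1\},\qquad u=G-o+o',\qquad\ell=\epsilon F+\frac o{2B}.$$
We call $o$ the *overdraft* and $\ell\in[0,1/B]$ the *loss*. An *update with multiplier* $\alpha\in(0,1]$ replaces $z$ by $z-\operatorname{sgn}(u)/B$ with probability $\alpha|u|$. The state stays in $[0,1]$, and its mean change is $-\alpha u/B$.

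For intuition, take $B=1$ and let $(i,j)$ be a mixed basis. The tracker leaves its current arm $a$ with probability proportional to $|g_t(a)|$. The stationary law of this two-state chain is exactly $x_t^\star$.

### 4.2 Selecting a Pair

A tracker that is rarely updated lags behind $\theta_t$, so a rarely played pair can look bad even when it is optimal. We therefore supplement exponential weights with short trials of fresh trackers.

Let $\mathcal H=\{1,2,4,\dots,2^{L-1}\}$. Its largest element lies in $[\sqrt T,2\sqrt T)$. There is one *test* $(k,h)$ for each of the $n^2$ pairs $k$ and each $h\in\mathcal H$. A test is either idle or has one open *trial*.

**Algorithm 1 (BTRACK).** Start with scale $H=2^{L-1}$ and zero credit. Repeat the following *epoch* until round $T$.

*Saving block.* For $R$ rounds, run a fresh anytime EXP3 on the losses $(1+G_t)/2$.

*Run.* Let $w$ be uniform on the pairs, and give each pair a *base tracker* in state $0$. Make all tests idle, set the debt to zero, and put $\eta=\gamma/H$. In each round:

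1. Draw $k_t\sim w$. The proposal of base tracker $k_t$ is the *base action*. Independently, assign the round to the base with probability $1/2$, and to each test with probability $\gamma$.
2. If the round belongs to the base, play the base action. Update tracker $k_t$ with multiplier $\min\{1,2\nu/w(k_t)\}$. Multiply $w(k_t)$ by $\exp(-\eta\ell/w(k_t))$ and renormalize.
3. If the round belongs to test $(k,h)$:
   - If the test is idle, open a trial with probability $1/H$. It has score $0$ and a new tracker for $k$ in a uniformly random state.
   - If the test is still idle, play the base action.
   - Otherwise toss a fair coin. On heads, play the base action and add its loss to the score. On tails, play the trial tracker's proposal, subtract its loss from the score, and update that tracker with multiplier $2\delta$.
   - A trial with negative score *fails* and closes. A trial with score at least $h$ *succeeds*, closes, and adds $h$ to the credit. A success with $h=H$ also causes the *injection* $w\leftarrow(w+\frac\gamma4e_k)/(1+\frac\gamma4)$.
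4. Add $o+3B/(\delta H)$ to the debt, where $o$ is the overdraft of the tracker that was played.
5. If the credit is at least $8T/(\delta H)$, halve $H$, reset the credit and end the run. Also end the run if the debt is at least $\beta$.

Credit carries over between runs at the same scale. It never exceeds $T$, so $H$ stays in $\mathcal H$.

### 4.3 Main Result

**Theorem 3.** *Under Assumptions 1–3, BTRACK satisfies $\mathfrak V_t\le4n\ln n/\rho$ for every $t\le T$, and*
$$\mathfrak R_T=O\Big(Bn^2\log T\,\Big(\frac{\log^2(nT)}\rho\sqrt{S_TT}+C_T\Big)\Big).$$
*In particular, $\mathfrak R_T=\tilde O\big(\sqrt{S_TT}+\min\{P_T,\ D_T,\ \|\theta\|_2\|\lambda\|_2\}\big)$.*

**Fluctuating budgets.** Let $f_t(a)=f(a)+s_t$ and $g_t(a)=g(a)-d_t$. Suppose the supply $d_t$ moves arbitrarily within the range in which one basis is optimal. Then $S_T=1$ and $D_T=0$. The regret is $\tilde O(\sqrt T)$, although $P_T$ and $V_T$ can both be linear.

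**Rough drift.** Let $S_T=1$, and let $\theta$ and $\lambda$ be Hölder functions of $t/T$ with exponent $a\le1/2$. Then $\|\theta\|_2\|\lambda\|_2=O(T^{1-2a})$. At $a=1/4$ the regret is $\tilde O(\sqrt T)$, while $\sqrt{P_TT}$ can be $T^{7/8}$.

**Relation to path length.** In general $S_T$ can exceed $P_T$, and then $\sqrt{P_TT}$ may be the smaller bound. Suppose, however, that nonzero optimal weights are at least $c_0>0$ and that the basis never passes directly from $(i,j)$ to $(j,i)$. Then $S_T\le1+P_T/(2c_0)$. For constant $c_0$, Theorem 3 then also gives $\tilde O(\sqrt{(1+P_T)T})$ without knowledge of $P_T$.

## 5 Formal Analysis of Performance Guarantee

### 5.1 Supporting Lemmas

Let $\mathcal F_t$ be generated by all randomness of the rounds before $t$. A *segment* is an interval $[\sigma,\tau)$ whose endpoints are stopping times. Expectations over a segment or a run are conditional on the history at its start. The resulting bounds can therefore be summed over successive segments.

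For a tracker in state $z$, let $f_t[z]$, $g_t[z]$, $o_t[z]$, $o'_t[z]$, $u_t[z]$ and $\ell_t[z]$ be the means of $F,G,o,o',u,\ell$ if it is played in round $t$. A tracker is *nominal* in a round if its conditional probability of being updated, times the multiplier, equals $\nu$. A trial tracker is nominal after its opening round. Base tracker $k$ is nominal whenever $w_t(k)\ge2\nu$.

Put $\mu=\nu/B$. In each phase, define a deterministic reference path that starts at $\theta_t$ in the first round and follows
$$\bar\theta_{t+1}=(1-\mu b_t)\bar\theta_t+\mu b_t\theta_t.$$
Its cost is $\bar v_t=(1-\bar\theta_t)f_t(i_t)+\bar\theta_tf_t(j_t)\in[0,1]$.

**Lemma 1.** $\sum_t(\bar v_t-v_t)\le C_T/\mu$.

*Proof sketch.* In each phase, $\mu$ times the sum is an average of the sums defining $C(I)$. See Appendix B.1.

This is the only place where drift within a phase enters the analysis.

**Lemma 2.** *Let a segment lie in one phase, and let a tracker for that phase's basis be nominal throughout it, with states $z_t$. Then*
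$$\mathbb E\sum_{t=\sigma}^{\tau-1}o_t[z_t]\le\frac B{4\gamma},\qquad\mathbb E\sum_{t=\sigma}^{\tau-1}\big(\ell_t[z_t]-\epsilon\bar v_t\big)\le\frac3\gamma.$$

*Proof sketch.* The error $z_t-\bar\theta_t$, weighted by an average of future prices, is a bounded potential. See Appendix B.2.

During a run, let $m_t$ be the conditional mean loss of the base action, and put $r_t=m_t-\epsilon\bar v_t$.

**Lemma 3.** *Let $\sigma$ be a stopping time in a run of scale $H$ and in a phase with basis $k$. Fix $h\in\mathcal H$. End the segment $[\sigma,\tau)$ with the next success of test $(k,h)$, the end of the run, or the end of the phase, whichever comes first. Let $A$ be the event that one of the first two occurs. Then*
$$\mathbb E\sum_{t=\sigma}^{\tau-1}r_t\le\frac{9h+4H\,\mathbb P(A)}\gamma+\frac{2\,\mathbb E(\tau-\sigma)}H.$$

*Proof sketch.* If the base falls far behind, there are many rounds at which a new trial would succeed, and the test cannot miss many of them. See Appendix C.1.

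**Lemma 4.** *Suppose a run of scale $H$ has length $\Lambda$, meets $s$ phases and earns credit $\kappa$. Then*
$$\mathbb E\sum_{t\in\text{run}}r_t\le\mathbb E\Big[\frac{\Gamma Hs}\gamma+\frac\kappa2+\frac{2\Lambda}H\Big].\tag{1}$$
*For every $h\in\mathcal H$ with $h\le H$, also*
$$\mathbb E\sum_{t\in\text{run}}r_t\le\mathbb E\Big[\frac{9hs+4H}\gamma+\frac{13H\kappa}{\gamma h}+\frac{2\Lambda}H\Big].\tag{2}$$

*Proof sketch.* For (1), the optimal pair's base tracker becomes nominal after an injection. If its weight later collapses, the base has gained enough to pay for the wait until the injection. For (2), sum Lemma 3. See Appendix C.2.

**Lemma 5.** *On any initial segment of a run, $\mathbb E\sum_tG_t(a_t)\le2\beta$.*

*Proof sketch.* Apart from overdrafts, consumption is recorded in the bounded tracker states. The debt covers the remainder. See Appendix C.3.

### 5.2 Proof of Theorem 3

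**Violation.** Anytime EXP3 has pseudo-regret at most $2\sqrt{mn\ln n}$ after $m$ rounds with losses in $[0,1]$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). By Assumption 2, the first $m$ rounds of a saving block therefore have expected consumption at most
$$-\rho m+4\sqrt{mn\ln n}\le4n\ln n/\rho.$$
For a complete block, $m=R\le T$, and the left side is at most $-3\beta+\beta=-2\beta$.

Fix $t$. Whether a block is complete by round $t$ is known when it starts. Each run begun by round $t$ follows a complete block and contributes at most $2\beta$, by Lemma 5. At most one block is incomplete. Hence $\mathfrak V_t\le4n\ln n/\rho$.

**Regret.** Let $N$ be the number of epochs begun, $\mathsf K$ the total credit earned, and $\mathsf O$ the total overdraft. Let $\mathsf Q$ be the sum of $1/H$ over all rounds in runs.

Choose $h\in\mathcal H$ with $\sqrt{T/S_T}\le h<2\sqrt{T/S_T}$. Apply (1) to runs with $H\le h$, and (2) to the others. The sum of $s-1$ over all runs is at most $S_T$. At each of the $L$ scales, $H$ times the credit earned is at most $8T/\delta+4T\le9T/\delta$. Also, $\Gamma h$ and $9h+4H$ are both at most $2\Gamma\sqrt T$. Thus
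$$\mathbb E\sum_{t\in\text{runs}}r_t\le X+\mathbb E\Big[\frac{2\Gamma\sqrt T}\gamma N+\frac{\mathsf K}2+2\mathsf Q\Big],\qquad X=\Big(2\Gamma+\frac{117L}\delta\Big)\frac{\sqrt{S_TT}}\gamma.\tag{3}$$

In each round of a run, the played loss $\ell_t$ plus the score increment has conditional mean $m_t$. A trial's final score is at least its credit if it succeeds, and at least $-1$ otherwise. The expected number of trials is at most $\mathbb E\mathsf Q/2$. So
$$\mathbb E\sum_{t\in\text{runs}}\ell_t\le\mathbb E\Big[\sum_{t\in\text{runs}}m_t-\mathsf K+\frac{\mathsf Q}2\Big].\tag{4}$$

Each saving block costs at most $R$. Combining (3), (4) and the definition of $\ell$,
$$\epsilon\,\mathbb E\sum_{t=1}^T\big(f_t(a_t)-\bar v_t\big)\le X+\mathbb E\Big[\Big(\epsilon R+\frac{2\Gamma\sqrt T}\gamma\Big)N-\frac{\mathsf O}{2B}-\frac{\mathsf K}2+\frac{5\mathsf Q}2\Big].$$
The coefficient of $N$ is at most $\beta/(2B)$. All but at most $L$ epochs end with debt at least $\beta$, so $\beta N\le\beta L+\mathsf O+3B\mathsf Q/\delta$. The overdraft cancels, and the right side is at most
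$$X+\frac{\beta L}{2B}+\mathbb E\Big[\frac{2\mathsf Q}\delta-\frac{\mathsf K}2\Big].$$

If the scale is never halved, then $\mathsf Q\le\sqrt T$. Otherwise let $H_f$ be the final scale. The last halving gives $\mathsf K\ge4T/(\delta H_f)\ge4\mathsf Q/\delta$. In both cases the bracket is at most $2\sqrt T/\delta$. Dividing by $\epsilon$ and adding Lemma 1,
$$\mathfrak R_T\le\frac B{\delta\rho}\Big(X+\frac{\beta L}{2B}+\frac{2\sqrt T}\delta\Big)+\frac{B\,C_T}{\delta\gamma}.$$
This is the stated bound. The last claim follows from Proposition 1 and $S_T\le\sqrt{S_TT}$. ∎

## 6 Conclusion

With one soft constraint, dynamic regret splits into two parts. Finding the optimal basis costs $\sqrt{S_TT}$, as finding the best arm does. Following the optimal mixture costs only the coupled drift of weight and price. The lower bound for this second term holds even with full information.

Our guarantees hold in expectation, the constants are large, and we report no experiments. The factor $n^2$ is probably not optimal. It also remains open which conditions on several constraints rule out the construction of Theorem 2(a).

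---

# Technical Appendix

Appendix A bounds the coupled drift. Appendix B analyzes a single tracker, and Appendix C analyzes trials and runs. Appendix D proves the lower bounds.

## A Comparing Regularity Measures

*Proof of Proposition 1.* Pure phases have $C(I)=0$. Fix a mixed phase and one of the sums defining $C(I)$, with $r\ge1$.

(a) The sum is at most $\rho^{-1}\sum_t|\theta_{t+1}-\theta_t|$, and $\|x_{t+1}^\star-x_t^\star\|_1=2|\theta_{t+1}-\theta_t|$.

(b) Summation by parts turns the sum into
$$\lambda_{t_r}\theta_{t_r}-\lambda_{t_1}\theta_{t_0}-\sum_{l=1}^{r-1}\theta_{t_l}(\lambda_{t_{l+1}}-\lambda_{t_l}).$$
This is at most $1/\rho$ plus the variation of $\lambda$ on $I$.

(c) We use the point-removal argument of Young (1936). Deleting $t_l$, for $1\le l<r$, lowers the sum by $(\lambda_{t_l}-\lambda_{t_{l+1}})(\theta_{t_l}-\theta_{t_{l-1}})$. Let $Y_I$ be the product of the $p$-variation of $\theta$ and the $q$-variation of $\lambda$ on $I$. By Hölder's inequality, some deletion changes the sum by at most $Y_I/(r-1)$. Delete points until $r=1$, when the sum is at most $1/\rho$. Hence $C(I)\le1/\rho+(1+\ln T)Y_I$. Hölder's inequality over phases gives $\sum_IY_I\le\|\theta\|_p\|\lambda\|_q$.

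(d) We have $g_t(x_t^\star)=0$ and $g_{t+1}(x_t^\star)=b_{t+1}(\theta_t-\theta_{t+1})$, with $b_{t+1}\ge2\rho$. So $|\theta_{t+1}-\theta_t|\le\|g_{t+1}-g_t\|_\infty/(2\rho)$. Conclude as in (a). ∎

## B Analysis of a Tracker

Fix a phase $I=[t_-,t_+]$, and extend its reference recursion to time $t_++1$. For a mixed basis and any weight $z\in[0,1]$,
$$g_t[z]=b_t(z-\theta_t),\qquad f_t[z]=v_t-\lambda_tb_t(z-\theta_t).\tag{5}$$
For a pure basis, $f_t[z]=\bar v_t=v_t$.

### B.1 Cost of the Reference Path

*Proof of Lemma 1.* Pure phases contribute zero. In a mixed phase, mark each round $t$ independently with probability $\mu b_t\le1$. Let $J(t)$ be the last marked round before $t$, or $t_-$ if there is none. By induction, $\bar\theta_t=\mathbb E\,\theta_{J(t)}$. By (5),
$$\mu\sum_{t\in I}(\bar v_t-v_t)=\sum_{t\in I}\mu b_t\lambda_t(\theta_t-\bar\theta_t)=\mathbb E\sum_{t\text{ marked}}\lambda_t(\theta_t-\theta_{J(t)})\le C(I).\qquad∎$$

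### B.2 Following the Reference Path

*Proof of Lemma 2.* We first show that $\mathbb E\sum o_t[z_t]\le B/(4\gamma)$, and that the same bound holds for $o'$ in a mixed phase. Under (E) these quantities vanish, by the signs of $g_t(i_t)$ and $g_t(j_t)$.

Under (N), put $\chi=1-\rho/2$. Let $p_\uparrow$ and $p_\downarrow$ be the conditional probabilities that the state moves up and down. Then $p_\uparrow+p_\downarrow\le\nu$, and the conditional drift of $\chi^{Bz_t}$ is
$$\chi^{Bz_t-1}(1-\chi)(p_\downarrow-\chi p_\uparrow).$$
There are three cases.

- If $z_t=0$, then $p_\downarrow=0$ and $p_\uparrow\ge\nu\rho$. The drift is at most $-\nu\rho^2/2$.
- If $0<z_t\le\rho/4$, then $p_\downarrow-p_\uparrow=\nu g_t[z_t]\le\nu(-\rho+2z_t)\le-\nu\rho/2$. Since $(1-\chi)p_\uparrow\le\nu\rho/2$, the drift is nonpositive.
- If $z_t>\rho/4$, the drift is at most $\nu\chi^{Bz_t}\le\nu e^{-\rho^2B/8}\le\nu/T$.

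Since $\chi^{Bz_t}\in[0,1]$, optional stopping bounds the expected number of rounds with $z_t=0$ by $4/(\nu\rho^2)\le B/(4\gamma)$. This proves the claim for $o$. In a mixed phase, the same argument applied to $1-z_t$ proves it for $o'$.

In a pure phase, the second inequality of the lemma now follows. In a mixed phase, define backwards
$$\pi_{t_++1}=0,\qquad\pi_t=\mu b_t\lambda_t+(1-\mu b_t)\pi_{t+1}.$$
These numbers lie in $[0,1/\rho]$. They are deterministic because the adversary is oblivious. Put $d_t=z_t-\bar\theta_t\in[-1,1]$. A nominal tracker has mean increment $-\mu u_t[z_t]$, so by (5),
$$\mathbb E[d_{t+1}\mid\mathcal F_t]=(1-\mu b_t)d_t+\mu\big(o_t[z_t]-o'_t[z_t]\big).$$
Since $f_t[z_t]-\bar v_t=-\lambda_tb_td_t$, it follows that
$$\mathbb E[\pi_{t+1}d_{t+1}\mid\mathcal F_t]-\pi_td_t\ge\mu\big(f_t[z_t]-\bar v_t\big)-\frac\mu\rho\,o'_t[z_t].$$
Optional stopping gives
$$\mathbb E\sum_{t=\sigma}^{\tau-1}\big(f_t[z_t]-\bar v_t\big)\le\frac2{\mu\rho}+\frac B{4\gamma\rho}.$$
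Multiply by $\epsilon$ and add the overdraft part of the loss. The total is at most $(2+\delta/4+1/8)/\gamma\le3/\gamma$. ∎

## C Analysis of a Run

### C.1 Waiting for a Successful Trial

*Proof of Lemma 3.* The proof has five steps.

**A ghost trial.** Draw all randomness in advance. In particular, each test has its own independent opening coin and initial state for every round. Each round also has independent uniforms $U_t,U'_t$ on $[0,1]$, shared by all trackers. A tracker proposes its second arm if $U_t<z$. When updated, it moves if $U'_t<\alpha|u|$ after proposing its first arm, and if $1-U'_t<\alpha|u|$ after proposing its second arm.

Introduce a *ghost* tracker for $k$. At time $\sigma$ it copies the state of the open trial of test $(k,h)$, or starts at $0$ if there is none. It is virtually played and updated, with multiplier $2\delta$, in every round of this test whose fair coin shows tails. This happens whether or not a trial is open, so the ghost is nominal.

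Let $Z_t$ be the ghost's score over $[\sigma,t)$. In rounds of the test, it gains the base action's loss on heads and loses the ghost's loss on tails. Thus $|Z_{t+1}-Z_t|\le1/B$, and
$$\mathbb EZ_\tau=\frac\gamma2\,\mathbb E\sum_{t=\sigma}^{\tau-1}\big(m_t-\ell_t[z_t^{\rm ghost}]\big).\tag{6}$$

Extend $Z$ and the ghost to the end of the phase through the auxiliary process in which test $(k,h)$ is disabled from $\sigma$ on and the run never ends. A test affects $w$, the base trackers and the other tests only by succeeding or by ending the run. So the extension agrees with $Z$ up to $\tau$. It does not depend on this test's opening coins or initial states from $\sigma$ on.

**Missed opportunities.** Call a round $t$ of the test *winning* if $Z_{t'}-Z_t$, for $t<t'\le t_++1$, reaches $[h,\infty)$ before becoming negative. Let $W$ count the winning rounds of the segment at whose start the test is idle.

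Condition on everything except this test's opening coins and initial states from $\sigma$ on. The winning rounds and ghost states are now fixed. Whether a winning round is counted by $W$ depends only on the draws of earlier rounds. In each counted round, a trial opens in the ghost's state with probability $1/((B+1)H)$.

Such a trial copies the ghost exactly. It therefore succeeds within the phase unless the run ends first. So it occurs at most once in the segment, and it implies $A$. Hence
$$\mathbb EW\le(B+1)H\,\mathbb P(A)\le2BH\,\mathbb P(A).\tag{7}$$

**Other trials.** Let $\mathcal E$ be the sum of $(\ell^{\rm trial}-\ell^{\rm ghost})^+$ over the rounds of the segment in which this test plays a trial tracker. A trial already open at $\sigma$ contributes nothing. We show that each new trial contributes at most $1$ in expectation.

Its overdrafts contribute zero under (E). Under (N), treat the opening round separately and apply Lemma 2. The contribution is at most
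$$\frac1{2B}\Big(1+\frac\gamma2\cdot\frac B{4\gamma}\Big)\le\frac12.$$

The cost terms differ only when the two trackers propose different arms, which requires a mixed phase. In that case $|F_t(i_t)-F_t(j_t)|\le b_t/\rho$. Under (E) this follows from $\lambda_t\le1/\rho$, and under (N) from $b_t\ge2\rho$.

Consider the distance between the two states. If the trackers propose the same arm, they move together unless one is blocked at an endpoint, so the distance does not grow. If they propose different arms, the upper tracker plays $j_t$ and has $u\ge G_t(j_t)$, while the lower one plays $i_t$ and has $u\le G_t(i_t)$. At most one moves, because $2\delta\le1/2$, so they do not cross. The distance then falls by at least $2\delta b_t/B$ in expectation.

The initial distance is at most $1$. So the expected sum of $b_t$ over rounds of disagreement is at most $B/(2\delta)$. These rounds contribute at most $(\epsilon/\rho)B/(2\delta)=1/2$. Since a trial opens with probability at most $\gamma/H$ per round,
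$$\mathbb E\,\mathcal E\le\frac\gamma H\,\mathbb E(\tau-\sigma).\tag{8}$$

**A pathwise bound.** Let $M_t=\min_{t\le t'\le\tau}Z_{t'}$. This sequence is nondecreasing, with $M_\sigma\le0$ and $M_\tau=Z_\tau$. We split its increments into three groups.

1. Suppose a trial occupies the rounds $[t_1,t_2)$ of the segment. Then $M_{t_2}-M_{t_1}\le\max_{t_1\le t\le t_2}(Z_{t_2}-Z_t)$. Each difference is at most the trial's own score change over $[t,t_2)$ plus its share of $\mathcal E$. That score change is nonpositive for a failed trial, whose last score is its smallest. At most one trial does not fail, and its score change is at most $h+1$. Rounds occupied by trials thus contribute at most $h+1+\mathcal E$.
2. Rounds with $M_t>Z_\tau-h$ contribute at most $h$ in total.
3. Consider any other round with $M_{t+1}>M_t$. Then $M_t=Z_t<M_{t+1}\le Z_{t+1}$, so the round belongs to the test and the increment is at most $1/B$. Moreover, $Z$ stays at least $Z_t$ until $\tau$, and $Z_\tau\ge Z_t+h$. The round is therefore counted by $W$.

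Consequently
$$Z_\tau\le2h+1+\mathcal E+W/B.\tag{9}$$

**Combining the bounds.** Use (6)–(9), and apply Lemma 2 to the ghost:
$$\mathbb E\sum_{t=\sigma}^{\tau-1}r_t\le\frac2\gamma\big(2h+1+2H\,\mathbb P(A)\big)+\frac{2\,\mathbb E(\tau-\sigma)}H+\frac3\gamma.$$
Since $4h+5\le9h$, the lemma follows. ∎

### C.2 Regret of the Base

*Proof of Lemma 4.* For (2), cut the run into successive segments as in Lemma 3, at level $h$. At most $\kappa/h$ of them end in a success. So there are at most $s+\kappa/h$ segments, and $A$ occurs in at most $1+\kappa/h$ of them. Sum Lemma 3 and use $h\le H$.

For (1), consider the part of the run inside one phase, with basis $k$. Cut it into alternating segments, starting with a waiting segment.

- A *waiting* segment lasts until test $(k,H)$ succeeds. The injection then gives $w(k)\ge\gamma/5$.
- An *active* segment lasts until $w(k)<2\nu$.

Both also stop when the phase or the run ends. By Lemma 3, a waiting segment costs at most $13H/\gamma$ plus $2/H$ per round, in expectation.

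On an active segment $[\sigma,\tau)$, base tracker $k$ is nominal. In a base round, the logarithm of the normalizing factor is at most $-\eta\ell+\eta^2/(2w_t(k_t))$, and $\mathbb E[1/w_t(k_t)\mid\mathcal F_t]=n^2$. An injection lowers $\ln w(k)$ by at most $\gamma/4$. Therefore
$$\mathbb E\Big[\ln\frac{w_{t+1}(k)}{w_t(k)}\,\Big|\,\mathcal F_t\Big]\ge\frac\eta2\big(m_t-\ell_t[z_t(k)]\big)-\frac{\eta^2n^2}4-\frac\gamma4\,\mathbb P(\text{injection}\mid\mathcal F_t).$$
Sum over the segment, substitute $\eta=\gamma/H$, and add Lemma 2. If the segment contains $J$ injections,
$$\mathbb E\sum_{t=\sigma}^{\tau-1}r_t\le\mathbb E\Big[\frac{2H}\gamma\ln\frac{w_\tau(k)}{w_\sigma(k)}+\frac3\gamma+\frac{HJ}2+\frac{2(\tau-\sigma)}H\Big],$$
where $w_\tau$ is taken before any reset.

If the segment ends with $w_\tau(k)<2\nu$, the logarithm is at most $\ln(10\delta)<-8$. The first term is then at most $-16H/\gamma$. It cancels both $3/\gamma$ and the $13H/\gamma$ of the preceding waiting segment.

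In each phase, at most one waiting segment is not followed by such an active segment. It and its possibly empty successor cost at most $(16+2\ln(5/\gamma))H/\gamma=\Gamma H/\gamma$, apart from the injection and length terms. Finally, every injection earns credit $H$, so the injection terms sum to at most $\kappa/2$. ∎

### C.3 Consumption During a Run

*Proof of Lemma 5.* Let the initial segment have length $\Lambda$, and let $u_t,o_t$ belong to the tracker played in round $t$. We have $G_t(a_t)\le u_t+o_t$. The debt of a run never exceeds $\beta+1+3B/\delta\le2\beta$. It therefore suffices to prove
$$\mathbb E\sum_tu_t\le\frac{3B}{\delta H}\,\mathbb E\Lambda.\tag{10}$$

A trial tracker is updated whenever it is played, with mean increment $-2\delta u_t/B$. Its state lies in $[0,1]$, so its plays contribute at most $B/(2\delta)$ per trial in expectation.

The conditional probability of playing the base action is
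$$\phi_t=1-\frac\gamma2\Big(\#\{\text{open trials}\}+\frac{\#\{\text{idle tests}\}}H\Big).$$
Put $c_t(k)=\phi_t\max\{2,w_t(k)/\nu\}$. By the update rule, base actions contribute
$$\phi_t\sum_kw_t(k)\,u_t[z_t(k)]=-B\sum_kc_t(k)\,\mathbb E\big[z_{t+1}(k)-z_t(k)\mid\mathcal F_t\big].$$
All base trackers start at $0$. Summation by parts bounds the expected total by $B\,\mathbb E\sum_t\|c_{t+1}-c_t\|_1$. Since $2n^2\le1/\nu$,
$$\|c_{t+1}-c_t\|_1\le\frac{\|w_{t+1}-w_t\|_1+2|\phi_{t+1}-\phi_t|}\nu.$$

A base round removes at most $\eta$ from one weight before renormalizing, so it moves $w$ by at most $2\eta$. Base rounds thus contribute at most $B\eta/\nu=B/(\delta H)$ per round in expectation.

A trial changes $\phi$ at most twice, by at most $\gamma/2$ each time. It causes at most one injection, which moves $w$ by at most $\gamma/2$. Including its own plays, a trial contributes at most $3B/\delta$. Trials open with probability at most $1/(2H)$ per round. The total is at most $5B/(2\delta H)$ per round, which proves (10). ∎

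## D Lower Bounds

We draw the instance at random before play. A lower bound on the average then holds for some fixed instance.

### D.1 A Block Construction

Given $K\in\{1,\dots,T\}$, split the horizon into at most $K$ blocks of length at most $m=\lceil T/K\rceil$. Give each block an independent uniform sign $\omega$. Put
$$\xi=\frac1{18\sqrt m},\qquad\psi(a)=\mathbf 1\{a=1\}-\mathbf 1\{a=2\}.$$
Note that $\xi T\ge\sqrt{KT}/26$. Two laws on $\{\pm1\}$ with means in $[-y,y]$, where $y\le1/2$, have KL divergence at most $y\ln\frac{1+y}{1-y}\le4y^2$.

Suppose rounds are independent given the signs. Suppose also that, for each arm, the laws of one observation under the two signs have divergence at most $4\xi^2$. The chain rule and Pinsker's inequality, applied given the history before a block, show that in each of its rounds
$$\big|\mathbb E[\omega\psi(a_t)]\big|\le\sqrt{2m}\,\xi\le1/12.\tag{11}$$

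### D.2 Proof of Theorem 1

**Changes of basis.** This is the construction of Auer et al. (2002), with a shared uniform variable that makes the better arm optimal in every round. Take $K=S$, $g_t\equiv-1$, and
$$f_t(a)=\mathbf 1\big\{U_t\le(1-\xi\omega\psi(a))/2\big\},$$
with $U_t$ independent and uniform on $[0,1]$. The arm with $\psi(a)=\omega$ is optimal throughout its block. Thus $S_T\le S$, $P_T\le2(S-1)$ and $D_T=0$. Arm $a$ has mean excess cost $\xi(1-\omega\psi(a))/2$. By (11), the average regret is at least $11\xi T/24$.

**Drift within a basis.** Let $N=\lfloor\min\{P,D,T\}\rfloor$. Draw $\theta_t$ independently and uniformly from $\{1/4,3/4\}$ for $t\le N$, and set $\theta_t=1/2$ afterwards. Let
$$f_t=(1,\ 1-\theta_t),\qquad g_t=(-\theta_t,\ 1-\theta_t).$$
The basis is always $(1,2)$, the weight and the price both equal $\theta_t$, and $v_t=1-\theta_t^2$. So $P_T,D_T\le N$.

Given the past, both arms have $\mathbb E[f_t(a)+g_t(a)/2]=3/4$. Meanwhile $\mathbb Ev_t$ equals $11/16$ for $t\le N$ and $3/4$ afterwards. On average, $\mathfrak R_T+\mathfrak V_T/2=N/16$, even under full information. The larger of the two lower bounds proves the theorem. ∎

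### D.3 Proof of Theorem 2

**(a) Two constraints.** Take $K=P$ and four arms. In a block with sign $\omega$, let
$$x^\star=\Big(\frac14+\frac\omega{12},\ \frac14-\frac\omega{12},\ \frac12,\ 0\Big).$$
In each round, draw $\zeta_1,\zeta_2$ independently and uniformly from $[-1,1]$, and set $\zeta_3=-2(x_1^\star\zeta_1+x_2^\star\zeta_2)$. Draw $Y\in\{\pm1\}$ with conditional mean $\xi\omega(\zeta_1-\zeta_2)/2$. Put $\lambda=1/8+Y/16$ and $(s_1,s_2,s_3)=(1,1,-1)$. For $a\le3$, define
$$g^1(a)=\frac{s_a}2+\frac{\zeta_a}4,\qquad g^2(a)=-\frac{s_a}2+\frac{\zeta_a}4,\qquad f(a)=\frac12-\frac{\lambda\zeta_a}2.$$
Arm 4 has $f=1$ and $g^1=g^2=-1$.

Both constraints are tight at $x^\star$. The function $f+\lambda(g^1+g^2)$ equals $1/2$ on arms 1–3 and exceeds $1/2$ on arm 4. So $x^\star$ is optimal in every round, with value $1/2$, and $P_T\le P/3$.

The observation of an arm $a\le3$ is a function of $(\zeta_a,Y)$. The law of $\zeta_a$ does not depend on $\omega$; for $a=3$, exchange $\zeta_1$ and $\zeta_2$. Given $\zeta_a$, the mean of $Y$ lies in $[-\xi,\xi]$. Hence (11) applies.

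Given $\omega$, the means of $Y\zeta_1$, $Y\zeta_2$ and $Y\zeta_3$ are $\xi\omega/6$, $-\xi\omega/6$ and $-\xi/18$. Put $\xi'=\xi/1152$. For $a\le3$,
$$\mathbb E\Big[f(a)+\Big(\frac18+\xi'\Big)g^1(a)+\Big(\frac18-\xi'\Big)g^2(a)-\frac12\ \Big|\ \omega\Big]=\xi'\big(1-6\omega\psi(a)\big).$$
For arm 4 the left side is $1/4$. By (11), on average,
$$\mathfrak R_T+\Big(\frac18+\xi'\Big)\mathfrak V_T^1+\Big(\frac18-\xi'\Big)\mathfrak V_T^2\ge\frac{\xi'T}2.$$
Both multipliers lie in $[0,1]$, which proves (a).

**(b) Noise without a margin.** Take $K=P$, $\theta=1/2+\omega/4$, and
$$f=\Big(\frac12,\ \frac12-\frac{\xi\theta}4,\ 1\Big),\qquad g=\Big(-\frac{\xi\theta}4,\ \frac{\xi(1-\theta)}4,\ -\frac14\Big).$$
Observations are independent, with $F\in\{0,1\}$ and $G\in\{\pm1\}$. Their divergence is at most $4(\xi/2)^2+4(\xi/4)^2\le4\xi^2$, so (11) applies.

The basis is always $(1,2)$, the weight and the price both equal $\theta$, and $v=1/2-\xi\theta^2/4$. Hence $P_T,D_T\le P$. For $a\le2$,
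$$f(a)+\frac{g(a)}2-v=\frac\xi{64}\big(1+2\omega\psi(a)\big).$$
For arm 3 the left side is at least $3/8$. By (11), the average of $\mathfrak R_T+\mathfrak V_T/2$ is at least $\xi T/128$.

**(c) Constant costs.** Let $f_t=(0,0,1)$. Draw $g_t$ independently and uniformly from $\{(0,1,-1),(1,0,-1)\}$. Then $v_t=0$ and $V_T=0$, and arm 3 satisfies Assumption 2. Given the past, every arm has $\mathbb E[f_t(a)+\frac23g_t(a)]=1/3$. On average, $\mathfrak R_T+\frac23\mathfrak V_T=T/3$. ∎
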